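\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\MIN}{\textsf{MIN}}
\newcommand{\MAX}{\textsf{MAX}}
\newcommand{\ochi}{\overline{\chi}}
\newcommand{\uchi}{\underline{\chi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\med}{med}

\title[Harmonic vectors and mean payoffs]{Harmonic vectors and mean payoffs of finite-state zero-sum games}
\author{Claude}
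\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akian, Gaubert and Hochart proved that a zero-sum game with finitely many states and bounded payments has a constant mean payoff under all state-dependent perturbations of the payments if and only if its harmonic vectors are constant. We strengthen this equivalence to an equality of sets: the harmonic vectors are exactly the accumulation points of the normalized finite-horizon values of the perturbed games. When harmonic vectors are defined as asymptotic directions of slice spaces, the equality holds for unbounded payments, and indeed for every nonexpansive self-map of a finite-dimensional normed space. We then show that all the Shapley operators at bounded distance from a given one have a mean payoff vector, constant or not, if and only if there are finitely many harmonic vectors up to positive scaling and addition of constants. Finally, we determine all the sets of accumulation points that occur for perfect-information games with bounded payments and a prescribed recession function.
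\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related work}

The long-run averages of a finite Markov chain are described by the following classical result, for which we refer to~\cite{KS76}.

\begin{theorem}\label{th-markov}
Let $P\in\R^{n\times n}$ be a stochastic matrix.
\begin{enumerate}
\item\label{mc-exists} For every $g\in\R^n$, the averages $k^{-1}(g+Pg+\dots+P^{k-1}g)$ converge.
\item\label{mc-onto} As $g$ varies, their limits are exactly the harmonic vectors, that is, the solutions of $P\eta=\eta$.
\end{enumerate}
\end{theorem}

The chain is ergodic when its harmonic vectors are constant. Theorem~\ref{th-markov} does not require ergodicity, and our purpose is to find what becomes of its two assertions when two opposing players control the chain.

A zero-sum game with state space $S=\{1,\dots,n\}$ is represented by its \emph{Shapley operator}, a map $T:\R^n\to\R^n$ which preserves the order and commutes with the addition of constants. The values in horizon $k$ form the vector $T^k(0)$. The \emph{mean payoff vector} is $\chi(T)=\lim_k T^k(0)/k$, when this limit exists. Adding a reward $g_i$ in each state $i$ turns $T$ into $g+T$. If the payments are bounded, then $T$ stays at bounded distance from its \emph{recession function} $\hat T(x)=\lim_{t\to\infty}T(tx)/t$, whose fixed points play the role of harmonic vectors.

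The ergodic case is well understood. In the next statement, a dominion is, informally, a set of states in which one player can keep the play (see Definition~\ref{def-dominion}).

\begin{theorem}[\cite{AGH15,Hoc19,AGH20}]\label{th-known}
For a Shapley operator $T$ on $\R^n$, the following are equivalent:
\begin{enumerate}
\item\label{kn-chi} $\chi(g+T)$ exists and is constant for every $g\in\R^n$;
\item the ergodic equation $g+T(u)=\lambda\unit+u$ has a solution $(\lambda,u)\in\R\times\R^n$ for every $g\in\R^n$;
\item the two players do not have disjoint dominions.
\end{enumerate}
If the payments are bounded, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item\label{kn-fix} every fixed point of $\hat T$ is constant.
\end{enumerate}
\end{theorem}

For bounded payments, this is the core of the main theorem of Akian, Gaubert and Hochart~\cite[Theorems~3.1 and~8.1]{AGH15}, which builds on work of Gaubert and Gunawardena~\cite{GG04}. Unbounded payments were treated by Hochart~\cite{Hoc19}, using slice spaces, and by Akian, Gaubert and Hochart~\cite[Theorem~2.1]{AGH20}, using dominions. Hochart~\cite{Hoc19} and Lins~\cite{Lin21a} also characterized the nonexpansive self-maps of a finite-dimensional space all of whose translates have a fixed point, and Lins~\cite{Lin21b} characterized the Shapley operators whose eigenspace is nonempty and bounded modulo constants. All these results concern the existence of a fixed point or of an eigenvector, which for a game forces the mean payoff to be constant.

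Beyond the ergodic case, it is known that a mean payoff vector is a fixed point of $\hat T$~\cite{RS01,GG04}. Two partial converses, for bounded payments, appear in~\cite[Section~3]{AGH15}. A fixed point $\eta$ is the mean payoff vector of the game in which the payments are \emph{replaced} by $\eta$. If $\eta$ is instead \emph{added} to the payments, the normalized values approximate $\eta$ with an error of the size of the original payments. Neither statement gives Assertion~\eqref{mc-onto} of Theorem~\ref{th-markov} for a given game, and both rely on the boundedness of the payments.

Assertion~\eqref{mc-exists} holds for games with finite action spaces~\cite{BK76,Koh80} and for definable Shapley operators~\cite{BGV15}; see also~\cite{WA26} for a recent study of state-dependent mean payoffs in robust Markov decision processes. It fails in general. Gunawardena and Keane~\cite{GK95} found a Shapley operator on $\R^3$ without mean payoff vector, and Vigeral~\cite{Vig13} found a game with compact action spaces and continuous data which has none. Characterizing the operators which do have a mean payoff vector is singled out as a central problem in~\cite[Section~2.2]{GG04}.

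\subsection{Description of the main results}

We attach to $T$ a \emph{harmonic cone} $\W(T)$. It consists of the directions in which $x$ can go to infinity while $T(x)-x$ remains bounded. For bounded payments, it is the fixed point set of $\hat T$.

In Section~\ref{sec-realizable} we prove our main result, Theorem~\ref{th-realizable}:
\[
\W(T)=\bigcup_{g\in\R^n}\big\{\text{accumulation points of }(g+T)^k(0)/k\big\}.
\]
The equivalence of~\eqref{kn-chi} and~\eqref{kn-fix} in Theorem~\ref{th-known} says that one side consists of constant vectors if and only if the other does. We show that the two sides are always equal. This holds for all Shapley operators, and more generally for all nonexpansive self-maps of a finite-dimensional normed space. The proof uses Brouwer's theorem to steer an orbit to a prescribed target by means of one constant perturbation.

In Section~\ref{sec-existence} we remove the word ``constant'' from the ergodicity problem. We show that every Shapley operator at bounded distance from $T$ has a mean payoff vector if and only if $\W(T)$ has finitely many elements up to positive scaling and addition of constants (Theorem~\ref{th-existence}). Equivalently, each pair of disjoint dominions determines a single harmonic vector. This settles the existence problem in the form which is stable under bounded perturbations. It does not settle it for an individual operator.

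In Section~\ref{sec-limitsets} we consider perfect-information games with bounded payments and a given recession function, and we find all their possible sets of accumulation points (Theorem~\ref{th-limitsets}). They all occur in one fixed extension of the game when only the payments vary. Examples are given in Section~\ref{sec-examples}, and the results are collected in Theorem~\ref{th-summary}.

\section{Shapley operators and harmonic vectors}

\subsection{Definitions and notation}

For $x\in\R^n$, we write $\max x$ and $\min x$ for its largest and smallest entries. Scalars are identified with constant vectors, and $\unit_K$ is the indicator vector of $K\subset S$. Order relations, suprema, infima and the median $\med$ of three vectors are taken entrywise. The space $\R^n$ carries the sup-norm.

A \emph{Shapley operator} is a map $T:\R^n\to\R^n$ such that $x\le y$ implies $T(x)\le T(y)$, and $T(x+\alpha)=T(x)+\alpha$ for $\alpha\in\R$. Such a map is nonexpansive. The definition covers sequential and simultaneous moves, and bounded and unbounded payments.

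When we speak of the game $\Gamma(r,P)$, we mean the perfect-information model of~\cite{AGH15}. In state $l$, player \MIN\ picks $a\in A_l$, and then player \MAX, who knows $a$, picks $b\in B_l$. Player \MAX\ receives $r_l^{ab}$, and the next state has law $P_l^{ab}$. The Shapley operator is
\[
[T(r,P)(x)]_l=\inf_{a\in A_l}\sup_{b\in B_l}\big(r_l^{ab}+P_l^{ab}x\big).
\]
The \emph{payment-free} operator $F=T(0,P)$ is positively homogeneous. If $r$ is bounded, then $\|T(r,P)(x)-F(x)\|\le\sup|r|$ for all $x$, and so $F$ is the recession function of $T(r,P)$.

\subsection{Limit sets and the harmonic cone}

In this subsection, $T$ and $G$ are nonexpansive self-maps of a finite-dimensional real normed space $X$. We call $G$ a \emph{bounded perturbation} of $T$ if $\|G-T\|_\infty:=\sup_x\|G(x)-T(x)\|$ is finite. This is the sup-norm version of the uniform perturbations of~\cite{AGH20}. Two immediate inductions give
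\begin{align}
\|T^{k+1}(x)-T^k(x)\|&\le\|T(x)-x\|,\label{e-step}\\
\|G^k(x)-T^k(y)\|&\le\|x-y\|+k\|G-T\|_\infty.\label{e-compare}
\end{align}

\begin{definition}\label{def-harmonic}
The \emph{limit set} $\Lambda(T)$ is the set of accumulation points of the sequence $T^k(0)/k$. The \emph{slice spaces} of $T$ are the sets
\[
\Sl_\delta=\{x\in X:\|T(x)-x\|\le\delta\},\qquad\delta\ge0.
\]
A vector $\eta$ is \emph{harmonic} if $\eta=\lim_m x^m/t_m$, where $t_m\to+\infty$ and all the $x^m$ lie in the same slice space. The set of harmonic vectors is the \emph{harmonic cone} $\W(T)$.
\end{definition}

\begin{lemma}\label{lem-basic}
The set $\Lambda(T)$ is nonempty, compact and connected, and it is contained in $\W(T)$. If $G$ is a bounded perturbation of $T$, then $\W(G)=\W(T)$. If $T$ is a bounded perturbation of a positively homogeneous nonexpansive map $F$, then $\W(T)$ is the fixed point set $\Fix F$.
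\end{lemma}

\begin{proof}
By~\eqref{e-step}, the sequence $T^k(0)/k$ is bounded and its successive differences tend to $0$. The accumulation points of such a sequence form a nonempty compact connected set. They are harmonic, because the orbit of $0$ lies in $\Sl_{\|T(0)\|}$.

Each slice space of $G$ is contained in a slice space of $T$, and conversely. Hence $\W(G)=\W(T)$. In particular $\W(T)=\W(F)$ in the last assertion. If $F(x^m)-x^m$ is bounded and $x^m/t_m\to\eta$, division by $t_m$ gives $F(\eta)=\eta$. Conversely, if $F(\eta)=\eta$, take $x^m=m\eta$ and $t_m=m$.
\end{proof}

For a Shapley operator, $\W(T)$ contains the constants and is stable under the maps $\eta\mapsto\alpha+\beta\eta$ with $\alpha\in\R$ and $\beta>0$. It is therefore the union of $\R\unit$ and of one half-plane for each element of
\[
\Sigma(T):=\{\eta\in\W(T):\min\eta=0,\ \max\eta=1\}.
\]

\subsection{Retraction onto the fixed points}

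The next construction is the one used in the proof of~\cite[Lemma~3]{GG04}. A \emph{box} is a product of compact intervals.

\begin{lemma}\label{lem-retraction}
Let $H$ be a Shapley operator with a fixed point. There is a Shapley operator $R$ which takes its values in $\Fix H$, is the identity on $\Fix H$, and leaves invariant every box left invariant by $H$. If $H$ is positively homogeneous, so is $R$.
\end{lemma}

\begin{proof}
The orbits of $H$ are bounded, so $y=\limsup_kH^k(x)$ is finite. By continuity and monotonicity,
\[
H(y)=\lim_kH\Big(\sup_{m\ge k}H^m(x)\Big)\ge\lim_k\sup_{m\ge k}H^{m+1}(x)=y.
\]
Thus $H^k(y)$ is nondecreasing and converges to a fixed point, which we call $R(x)$. Each of the stated properties passes to both limits.
\end{proof}

\section{Mean payoffs realized by state-dependent perturbations}\label{sec-realizable}

Throughout this section, $T$ is a nonexpansive self-map of a finite-dimensional real normed space $X$. We first show that one constant perturbation carries an approximate fixed point close to another one, in a prescribed number of steps. Nothing is assumed about $T$ between the two points.

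\begin{lemma}[Steering]\label{lem-steering}
Let $\eps,M>0$, let $k\ge1$ be an integer, and let $x,y\in X$ satisfy
\[
\|T(x)-x\|\le\eps,\qquad\|T(y)-y\|\le\eps,\qquad\|y-x\|\le kM.
\]
Then there is $g\in X$ with $\|g\|\le M$ such that
\[
\|(g+T)^k(x)-y\|\le\frac{kM}{\log\big(1+M/(2\eps)\big)}.
\]
\end{lemma}

\begin{proof}
Let $\pi(v)=v/\max(1,\|v\|/M)$. The map
\[
g\mapsto\pi\big(g+y-(g+T)^k(x)\big)
\]
is a continuous self-map of the closed ball of radius $M$. By Brouwer's theorem, it has a fixed point $g$. Put $z^s=(g+T)^s(x)$. By the definition of $\pi$, we have $y-z^k=\mu g$ for some $\mu\ge0$, and $\|g\|=M$ if $\mu>0$. If $\mu=0$ there is nothing more to prove. We assume $\mu>0$, and we bound $\mu$ by following the orbit backwards.

For $0\le s\le k$, set
\[
D_s=\|y-z^{k-s}\|,\qquad e_s=\mu M+s(M+\eps)-D_s.
\]
Then $e_0=0$. Moreover $e_k\ge\mu M$, since $D_k=\|y-x\|\le kM$.

Fix $s<k$, and let $v=y-z^{k-s}$ and $w=z^k-z^{k-s}$. Applying~\eqref{e-step} to $g+T$ gives $\|w\|\le s(M+\eps)$. Since $v=\mu g+w$, we have $v+g=(1+1/\mu)v-w/\mu$. Therefore
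\[
\|v+g\|\ge\Big(1+\frac1\mu\Big)D_s-\frac{s(M+\eps)}{\mu}=D_s+M-\frac{e_s}{\mu}.
\]
On the other hand, $v+g=y-T(z^{k-s-1})$, so that
\[
\|v+g\|\le\|y-T(y)\|+\|T(y)-T(z^{k-s-1})\|\le\eps+D_{s+1}.
\]
Together, these inequalities give $e_{s+1}\le(1+1/\mu)e_s+2\eps$, that is,
\[
e_{s+1}+2\eps\mu\le(1+1/\mu)(e_s+2\eps\mu).
\]
It follows that $\mu M+2\eps\mu\le e_k+2\eps\mu\le2\eps\mu\exp(k/\mu)$. Hence $\mu\le k/\log(1+M/(2\eps))$. Since $\|y-z^k\|=\mu M$, the lemma is proved.
\end{proof}

A harmonic vector comes from a sequence $x^m$ whose displacements $T(x^m)-x^m$ are bounded, but need not be small. However, two remote terms of a suitable subsequence have almost the same displacement, and a translation of $T$ makes both of them approximate fixed points. We shall steer the earlier term to the later one.

\begin{theorem}[Realizable mean payoffs]\label{th-realizable}
Let $T$ be a nonexpansive self-map of a finite-dimensional real normed space $X$, and let $\eta\in X$. The following are equivalent:
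\begin{enumerate}
\item\label{re-harm} $\eta\in\W(T)$;
\item\label{re-g} $\eta\in\Lambda(g+T)$ for some $g\in X$;
\item\label{re-G} $\eta\in\Lambda(G)$ for some bounded perturbation $G$ of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication \eqref{re-g}$\Rightarrow$\eqref{re-G} is clear, and \eqref{re-G}$\Rightarrow$\eqref{re-harm} follows from Lemma~\ref{lem-basic}.

Assume~\eqref{re-harm}, and take $x^m$ and $t_m$ as in Definition~\ref{def-harmonic}. After rounding, the $t_m$ are positive integers. After passing to a subsequence, $T(x^m)-x^m$ converges to some $d\in X$. Let $T'=T-d$ and
\[
\eps_m=\frac1m+\sup_{m'\ge m}\|T'(x^{m'})-x^{m'}\|,
\]
so that $\eps_m\to0$. For each $m\ge1$, choose $m'\ge m$ so large that $k_m:=t_{m'}$ satisfies
\[
k_m\ge m,\qquad\|x^m\|\le k_m/m,\qquad\|x^{m'}/k_m-\eta\|\le1/m.
\]
With $M=\|\eta\|+2$, we have $\|x^{m'}-x^m\|\le k_mM$. Apply Lemma~\ref{lem-steering} to $T'$, with $x=x^m$, $y=x^{m'}$, $k=k_m$ and $\eps=\eps_m$. It provides a vector $g^m$ with $\|g^m\|\le M$. Let $g$ be an accumulation point of $(g^m)$. By~\eqref{e-compare} and the lemma,
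\[
\Big\|\frac{(g+T')^{k_m}(0)}{k_m}-\eta\Big\|\le\|g-g^m\|+\frac2m+\frac{M}{\log\big(1+M/(2\eps_m)\big)}.
\]
The right-hand side tends to $0$ along a subsequence. Thus $\eta\in\Lambda(g-d+T)$.
\end{proof}

A bounded sequence approaches a closed set if and only if its accumulation points lie in that set. We obtain the following.

\begin{corollary}\label{cor-closed}
For a closed set $L\subset X$, the following are equivalent:
\begin{enumerate}
\item $\W(T)\subset L$;
\item for every $g\in X$, the distance from $(g+T)^k(0)/k$ to $L$ tends to $0$;
\item for every bounded perturbation $G$ of $T$, the distance from $G^k(0)/k$ to $L$ tends to $0$.
\end{enumerate}
Moreover, if $\chi(g+T)$ exists for all $g$, then the range of $g\mapsto\chi(g+T)$ is $\W(T)$.\qed
\end{corollary}

\begin{remark}
For a Shapley operator $G$, the sequence $\max G^k(0)$ is subadditive, and so $\max G^k(0)/k$ converges. Hence $G^k(0)/k$ approaches $\R\unit$ if and only if $\chi(G)$ exists and is constant. The choice $L=\R\unit$ thus recovers the equivalence of~\eqref{kn-chi} and~\eqref{kn-fix} in Theorem~\ref{th-known}.

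Other choices are informative for games which are not ergodic. With $L=\{x:x_i=x_j\}$, we find that two initial states $i,j$ have asymptotically the same normalized value under all state-dependent perturbations if and only if no harmonic vector separates them.

For a general nonexpansive map, the choice $L=\{0\}$ recovers a theorem of Hochart~\cite{Hoc19}: if every $g+T$ has a fixed point, then all the slice spaces are bounded.
\end{remark}

\section{Existence of the mean payoff in terms of dominions}\label{sec-existence}

From now on, $T$ is a Shapley operator on $\R^n$, and its bounded perturbations are required to be Shapley operators too.

\subsection{Dominions and faces of the hypercube}

\begin{definition}[{\cite[Section~2.2]{AGH20}}]\label{def-dominion}
A nonempty set $I\subset S$ is a \emph{dominion of} \MIN\ if $\sup_{t\ge0}T_i(t\unit_{S\setminus I})<+\infty$ for all $i\in I$. A nonempty set $J\subset S$ is a \emph{dominion of} \MAX\ if $\inf_{t\ge0}(T_j(t\unit_J)-t)>-\infty$ for all $j\in J$.
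\end{definition}

A \emph{disjoint pair} $(I,J)$ consists of a dominion $I$ of \MIN\ and a dominion $J$ of \MAX\ with $I\cap J=\varnothing$. In the spirit of~\cite[Section~4]{AGH15}, we associate with it the face
\[
Q_{IJ}=\{x\in\R^n:\unit_J\le x\le\unit_{S\setminus I}\}
\]
of the hypercube. We denote by $\Sigma_{IJ}$ the set of harmonic vectors $\lim x^m/t_m$ for which the sequence in Definition~\ref{def-harmonic} can be chosen with $x^m\in t_mQ_{IJ}$. A bounded perturbation changes neither the dominions nor the sets $\Sigma_{IJ}$.

\begin{remark}\label{rk-bounded}
Suppose that $T$ is a bounded perturbation of a payment-free operator $F$. The conditions of Definition~\ref{def-dominion} then read $F(\unit_{S\setminus I})\le\unit_{S\setminus I}$ and $F(\unit_J)\ge\unit_J$. Hence $F$ leaves $Q_{IJ}$ invariant, and the proof of Lemma~\ref{lem-basic} gives
\[
\Sigma_{IJ}=\Fix F\cap Q_{IJ}.
\]
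By monotonicity, the least and greatest elements of this set are $\lim_kF^k(\unit_J)$ and $\lim_kF^k(\unit_{S\setminus I})$.
\end{remark}

\begin{lemma}\label{lem-slice}
Let $(I,J)$ be a disjoint pair. For every large enough $\delta$, there is a Shapley operator $R_\delta$ which takes its values in $\Sl_\delta$, is the identity on $\Sl_\delta$, and leaves $tQ_{IJ}$ invariant for all $t\ge0$.
\end{lemma}

\begin{proof}
Take $\delta\ge\|T(0)\|$ such that $T_i(t\unit_{S\setminus I})\le\delta$ and $T_j(t\unit_J)\ge t-\delta$ for all $t\ge0$, $i\in I$ and $j\in J$. The map
\[
H(x)=\med\big(T(x)-\delta,\ x,\ T(x)+\delta\big)
\]
is a Shapley operator. Its fixed point set is $\Sl_\delta$, which contains $0$.

Let $x\in tQ_{IJ}$. We have $T(x)-\delta\le t$ and $T(x)+\delta\ge0$, so $0\le H(x)\le t$. For $i\in I$, both $x_i$ and $T_i(x)-\delta$ are at most $0$, so $H_i(x)=0$. For $j\in J$, both $x_j$ and $T_j(x)+\delta$ are at least $t$, so $H_j(x)=t$. Thus $H$ leaves the box $tQ_{IJ}$ invariant, and Lemma~\ref{lem-retraction} applies.
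\end{proof}

The extraction argument in the next proof comes from~\cite[Section~2.3]{AGH20}.

\begin{proposition}\label{prop-cover}
The set $\Sigma(T)$ is the union of the sets $\Sigma_{IJ}$ over all disjoint pairs, and none of the sets $\Sigma_{IJ}$ is empty.
\end{proposition}

\begin{proof}
Clearly $\Sigma_{IJ}\subset\Sigma(T)$. Any accumulation point of $R_\delta(m\unit_J)/m$ lies in $\Sigma_{IJ}$.

Let $\eta\in\Sigma(T)$, say $\eta=\lim x^m/t_m$ with $x^m\in\Sl_\delta$. Subtracting $\min x^m=o(t_m)$ from $x^m$, and then replacing $t_m$ by an equivalent sequence, we may assume that $\min x^m=0$ and $\max x^m=t_m$. Pass to a subsequence along which each of the $2n$ sequences $x^m_l$ and $t_m-x^m_l$ either is bounded or tends to $+\infty$. Let
\[
I=\{l:x^m_l\text{ is bounded}\},\qquad J=\{l:t_m-x^m_l\text{ is bounded}\},
\]
and let $c$ be a common bound. These sets are nonempty and disjoint. For fixed $t\ge0$ and large $m$, we have $t\unit_{S\setminus I}\le x^m\le t\unit_J+t_m-t$. Applying $T$, we get, for $i\in I$ and $j\in J$,
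\[
T_i(t\unit_{S\setminus I})\le c+\delta,\qquad T_j(t\unit_J)-t\ge-c-\delta.
\]
So $(I,J)$ is a disjoint pair. Now replace the entries of $x^m$ by $0$ on $I$ and by $t_m$ on $J$. The new vector is within distance $c$ of $x^m$, and it lies in $t_mQ_{IJ}\cap\Sl_{\delta+2c}$. Hence $\eta\in\Sigma_{IJ}$.
\end{proof}

By subadditivity, the limits $\ochi=\lim_k\max T^k(0)/k$ and $\uchi=\lim_k\min T^k(0)/k$ exist. Gaubert and Gunawardena~\cite[Corollary~1]{GG04} showed that each of them is the limit of some fixed entry of $T^k(0)/k$. We need this property on a whole dominion. The proof uses a sub-eigenvector with infinite entries, a standard tool of nonlinear Perron--Frobenius theory~\cite{LN12}.

\begin{lemma}\label{lem-extreme}
There are a dominion $I$ of \MIN\ and a dominion $J$ of \MAX\ such that every $\eta\in\Lambda(T)$ satisfies $\uchi\le\eta\le\ochi$, is equal to $\uchi$ on $I$, and is equal to $\ochi$ on $J$.
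\end{lemma}

\begin{proof}
The inequalities are clear. For $0<\gamma<1$, let $v$ be the fixed point of the contraction $x\mapsto T(\gamma x)$. Put $c=\max v$ and $z=v-c$. Then $T(\gamma z)=z+(1-\gamma)c$. Since $z\le\gamma z$, we have $T(z)\le z+(1-\gamma)c$, and iteration gives $\ochi\le(1-\gamma)c$. Therefore $T(\gamma z)\ge z+\ochi$.

Let $\gamma\to1$ along a sequence for which $z$ converges to some $u\in[-\infty,0]^n$. The set $J=\{j:u_j>-\infty\}$ is nonempty, because $\max z=0$. For $t\ge0$, let $u^t=\sup(u,-t)$. Since $\gamma z\le\sup(\gamma z,-t)\to u^t$, we obtain
\begin{equation}\label{e-subeigen}
T_j(u^t)\ge u_j+\ochi\qquad(j\in J,\ t\ge0).
\end{equation}
As $u^t\le t\unit_J-t$, this shows that $J$ is a dominion of \MAX.

We claim that $T^k(0)\ge u+k\ochi$ on $J$ for all $k$. This holds for $k=0$. If it holds for $k$, then $T^k(0)\ge u^t+k\ochi$ on all of $S$ when $t$ is large, and~\eqref{e-subeigen} gives the claim for $k+1$. Hence $\eta=\ochi$ on $J$. The set $I$ is obtained by applying the same argument to $x\mapsto-T(-x)$.
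\end{proof}

\subsection{Perturbations with a prescribed orbit}

In the example of Gunawardena and Keane~\cite{GK95}, one coordinate oscillates between two others which move at constant speeds. The retraction $R_\delta$ allows us to carry out this idea inside a slice space of an arbitrary operator.

\begin{lemma}\label{lem-orbit}
Let $(I,J)$ and $R_\delta$ be as in Lemma~\ref{lem-slice}. Let $\nu:[0,\infty)\to Q_{IJ}$ be piecewise constant, and put
\[
y(t)=\int_0^t\nu(s)\,ds,\qquad u(t)=R_\delta(y(t)).
\]
Let $0=\tau_0\le\tau_1\le\cdots$ be a sequence with nonincreasing increments. Then there is a bounded perturbation $G$ of $T$ such that $G^k(0)=u(\tau_k)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We have $y(t)\in tQ_{IJ}$, and $y(s)\le y(t)\le y(s)+t-s$ for $s\le t$. The path $u$ inherits these properties. Looking at the entries in $J$ and in $I$, we deduce that $\max(u(t)-u(s))=(t-s)^+$ for all $s,t\ge0$. Let $x^k=u(\tau_k)$, so that $x^0=0$. Since the increments of $\tau$ are nonincreasing,
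\begin{equation}\label{e-consistent}
\max(x^{k+1}-x^{m+1})\le\max(x^k-x^m)\qquad(k,m\ge0).
\end{equation}
Following McShane's extension formula~\cite{McS34}, define
\[
H(x)=\inf_{m\ge0}\big(x^{m+1}+\max(x-x^m)\big).
\]
By~\eqref{e-consistent}, $H(x^k)=x^{k+1}$ for all $k$. The map $H$ is an infimum of Shapley operators and is finite at one point, so it is a Shapley operator. Let $c=\delta+\tau_1$ and $G=\med(T-c,H,T+c)$. This is a bounded perturbation of $T$. Since $x^k\in\Sl_\delta$ and $\|x^{k+1}-x^k\|\le\tau_1$, we have $\|H(x^k)-T(x^k)\|\le c$. Hence $G(x^k)=x^{k+1}$.
\end{proof}

\subsection{The existence criterion}

\begin{theorem}[Existence of the mean payoff]\label{th-existence}
For a Shapley operator $T$ on $\R^n$, the following are equivalent:
\begin{enumerate}
\item\label{ex-all} every bounded perturbation of $T$ has a mean payoff vector;
\item\label{ex-pair} for every disjoint pair $(I,J)$, the set $\Sigma_{IJ}$ is a single point;
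\item\label{ex-finite} the set $\Sigma(T)$ is finite;
\item\label{ex-three} no projection of $\W(T)$ onto three distinct coordinates has an interior point in $\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\eqref{ex-all}$\Rightarrow$\eqref{ex-pair}: Let $\eta,\eta'\in\Sigma_{IJ}$. We interleave sparse subsequences of the sequences which define $\eta$ and $\eta'$. This gives numbers $0=t_0<t_1<\cdots$ with $t_{m-1}/t_m\to0$, and vectors $x^m\in t_mQ_{IJ}\cap\Sl_\delta$, such that both $\eta$ and $\eta'$ are accumulation points of $x^m/t_m$. We may take $\delta$ as large as Lemma~\ref{lem-slice} requires.

Apply Lemma~\ref{lem-orbit} with $\tau_k=k$ and with $\nu=x^m/t_m$ on $[t_{m-1},t_m)$. Then $\|y(t_m)-x^m\|\le t_{m-1}$. Since $R_\delta$ is nonexpansive and fixes $x^m$, also $\|u(t_m)-x^m\|\le t_{m-1}$. The path $u$ is $1$-Lipschitz, so for $k=\lceil t_m\rceil$ we have
\[
\|G^k(0)-x^m\|\le t_{m-1}+1=o(t_m).
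\]
Thus $\eta,\eta'\in\Lambda(G)$, and~\eqref{ex-all} forces $\eta=\eta'$.

\eqref{ex-pair}$\Rightarrow$\eqref{ex-finite}: This follows from Proposition~\ref{prop-cover}.

\eqref{ex-finite}$\Rightarrow$\eqref{ex-three}: The cone $\W(T)$, and hence each of its projections, is covered by finitely many subspaces of dimension at most two.

\eqref{ex-three}$\Rightarrow$\eqref{ex-all}: Suppose that a bounded perturbation $G$ has no mean payoff vector. Since $\Lambda(G)$ is connected, some entry $\eta_l$ ranges over a nondegenerate interval as $\eta$ ranges over $\Lambda(G)$. Apply Lemma~\ref{lem-extreme} to $G$, and pick $i\in I$ and $j\in J$. Then $\uchi<\ochi$, and the states $i,l,j$ are distinct. By Lemma~\ref{lem-basic}, $\W(T)$ contains $\alpha+\beta(\eta-\uchi)/(\ochi-\uchi)$ for all $\eta\in\Lambda(G)$, $\alpha\in\R$ and $\beta>0$. Its projection onto the coordinates $(i,l,j)$ thus contains all the points $(\alpha,\alpha+\beta\theta,\alpha+\beta)$ with $\theta$ in a nondegenerate interval. These points form a set with nonempty interior.
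\end{proof}

By Proposition~\ref{prop-cover}, the ergodic operators of Theorem~\ref{th-known} are those for which $\Sigma(T)$ is empty. They can also be recognized from the speed of convergence alone.

\begin{proposition}\label{prop-rate}
If $\Sigma(T)$ is empty, then $G^k(0)-k\chi(G)$ is bounded for every bounded perturbation $G$ of $T$. Otherwise, for every positive sequence $\rho_k=o(k)$, there is a bounded perturbation $G$ with $\chi(G)=0$ and $\|G^k(0)\|\ge\rho_k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
In the first case, $G$ has no disjoint pair. Theorem~\ref{th-known} gives $u$ and $\lambda$ with $G^k(u)=u+k\lambda$, and we conclude by nonexpansiveness.

In the second case, there is a disjoint pair $(I,J)$. Apply Lemma~\ref{lem-orbit} with $\nu=\unit_J$ and $\tau_k=\sum_{m=1}^k\sup_{s\ge m}\rho_s/s$. Then $\|G^k(0)\|=\tau_k$, and $\rho_k\le\tau_k=o(k)$.
\end{proof}

\section{Limit sets of games with bounded payments}\label{sec-limitsets}

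The operators built in Lemma~\ref{lem-orbit} need not come from games with bounded payments. We now give a construction within that class of games. We fix action spaces $A_l,B_l$ and a transition probability $P$, and we let $F=T(0,P)$. Disjoint pairs and the sets $\Sigma_{IJ}$ are those of $F$, as described in Remark~\ref{rk-bounded}.

\subsection{An extension of the game}

Fix $0<\eps\le1$. We define a transition probability $P^\eps$, with the same states and larger action spaces. In state $l$, player \MIN\ picks $a\in A_l$, a state $i$, and a pair $(p,q)\in[0,\eps]^2$. Player \MAX\ then picks $b\in B_l$, a state $j$, and one of the words \emph{down} and \emph{up}. After \emph{down}, the play jumps to $i$ with probability $p$. After \emph{up}, it jumps to $j$ with probability $q$. If there is no jump, the next state has law $P_l^{ab}$.

Let $c\in\R$ and let $h_l$ be a bounded function on $[0,\eps]^2$. Suppose that the payment in state $l$ is $h_l(p,q)+c$ after \emph{down} and $h_l(p,q)-c$ after \emph{up}. The Shapley operator $G$ then satisfies
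\begin{multline}\label{e-extension}
G_l(x)=F_l(x)+\inf_{(p,q)}\Big\{h_l(p,q)\\
+\max\big(c-p\,(F_l(x)-\min x),\ q\,(\max x-F_l(x))-c\big)\Big\}.
\end{multline}
Indeed, let $Y_a=\sup_bP_l^{ab}x$. Against $(a,i,p,q)$, the supremum over the actions of \MAX\ is
\[
h_l(p,q)+\max\big(c+(1-p)Y_a+px_i,\ (1-q)Y_a+q\max x-c\big).
\]
This is continuous and nondecreasing in $Y_a$ and in $x_i$. So the infimum over $a$ and $i$ replaces them by $F_l(x)$ and $\min x$, which gives~\eqref{e-extension}.

If $h_l=0$ and $c=0$, the maximum in~\eqref{e-extension} is nonnegative and vanishes at $p=q=0$. Hence
\begin{equation}\label{e-samerecession}
T(0,P^\eps)=F.
\end{equation}

\subsection{Classification of limit sets}

As in Vigeral's counterexample~\cite{Vig13}, the values will oscillate slowly on a logarithmic time scale. The set $\Fix F$ may have no smoothness, so we express slowness by inequalities which a retraction preserves.

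\begin{lemma}\label{lem-slow}
Let $(I,J)$ be a disjoint pair, and let $C\subset\Sigma_{IJ}$ be nonempty, compact and connected. There are a map $w:[1,\infty)\to\Sigma_{IJ}$ whose set of accumulation points at infinity is $C$, and a nonincreasing function $\theta:[1,\infty)\to(0,1/2]$ tending to $0$, such that both $f=w$ and $f=1-w$ satisfy
\begin{equation}\label{e-slow}
(s/t)^{\theta(s)}f(s)\le f(t)\le(t/s)^{\theta(s)}f(s)\qquad(1\le s\le t).
\end{equation}
\end{lemma}

\begin{proof}
Fix a base point in $C$. Since $C$ is compact and connected, there is, for each integer $N\ge1$, a finite sequence in $C$ which starts and ends at the base point, has steps at most $1/N$, and comes within $1/N$ of every point of $C$. Concatenating these sequences, we obtain $(\eta^m)_{m\ge1}$ in $C$, with $\eta^{m+1}-\eta^m\to0$, whose set of accumulation points is $C$.

Let $\bar z$ be the center of $Q_{IJ}$, and let $z^m=(1-1/m)\eta^m+\bar z/m$. Define $s_1=1$ and $\log(s_{m+1}/s_m)=2(m+1)^2$. On $[s_m,s_{m+1}]$, let $z(t)$ move from $z^m$ to $z^{m+1}$ as an affine function of $\log t$. On $[s_m,s_{m+1})$, let $\theta(t)=1/(m+1)$.

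The entries of $z$ in $I\cup J$ are constant. For the other entries, $z_l$ and $1-z_l$ are at least $1/(2(m+1))$ on $[s_m,s_{m+1}]$. So the derivatives of $\log z_l$ and of $\log(1-z_l)$ with respect to $\log t$ are at most $\theta(t)$ in absolute value. Hence $z$ and $1-z$ satisfy~\eqref{e-slow}.

Let $R$ be given by Lemma~\ref{lem-retraction} for $F$, and put $w(t)=R(z(t))\in\Sigma_{IJ}$. The map $R$ is monotone, additively homogeneous and positively homogeneous. For every $\rho>0$, it therefore preserves the relations $x\le\rho x'$ and $1-x\le\rho(1-x')$. So $w$ and $1-w$ satisfy~\eqref{e-slow}. Finally, on $[s_m,s_{m+1}]$ we have $\|w(t)-\eta^m\|\le\|z(t)-\eta^m\|$, and the latter tends to $0$ uniformly as $m\to\infty$.
\end{proof}

\begin{theorem}[Limit sets]\label{th-limitsets}
Let $F=T(0,P)$, let $0<\eps\le1$, and let $C\subset\R^n$. The following are equivalent:
\begin{enumerate}
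\item\label{ls-G} $C=\Lambda(G)$ for some bounded perturbation $G$ of $F$;
\item\label{ls-set} either $C$ consists of one constant vector, or $C=\alpha+\beta C_0$, where $\alpha\in\R$, $\beta>0$, and $C_0$ is a nonempty compact connected subset of $\Fix F\cap Q_{IJ}$ for some disjoint pair $(I,J)$;
\item\label{ls-r} $C=\Lambda(T(r,P^\eps))$ for some bounded payment $r$.
\end{enumerate}
If the action spaces $A_l,B_l$ are compact and $P$ is continuous, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item\label{ls-compact} $C$ is the limit set of a perfect-information game with compact action spaces, continuous payments and transitions, and recession function $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion~\eqref{ls-r} implies~\eqref{ls-G} by~\eqref{e-samerecession}, and~\eqref{ls-compact} clearly implies~\eqref{ls-G}.

\eqref{ls-G}$\Rightarrow$\eqref{ls-set}: Apply Lemma~\ref{lem-extreme} to $G$. If $\uchi=\ochi$, then $C$ consists of one constant vector. Otherwise, $(I,J)$ is a disjoint pair and $C_0=(C-\uchi)/(\ochi-\uchi)$ lies in $Q_{IJ}$. By Lemma~\ref{lem-basic}, it is a nonempty compact connected subset of $\Fix F$.

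\eqref{ls-set}$\Rightarrow$\eqref{ls-r}: A constant vector is realized by a constant payment. Replacing $r$ by $\alpha+\beta r$ transforms the limit set in the same way. So we may assume that $C=C_0$. Take $w$ and $\theta$ from Lemma~\ref{lem-slow}. We shall choose $r$ so that $G=T(r,P^\eps)$ satisfies
\begin{equation}\label{e-target}
G(kw(k))=(k+1)w(k)\qquad\text{for all large }k.
\end{equation}

By~\eqref{e-slow}, each entry $w_l$ is identically $0$, or identically $1$, or takes all its values in $(0,1)$. In the first two cases, we use the constant payment $w_l$ in state $l$. Then $G_l=w_l+F_l$, and the $l$th entry of~\eqref{e-target} holds because $w(k)\in\Fix F$.

In the third case, put $\varphi(t)=tw_l(t)$ and $\psi(t)=t(1-w_l(t))$. For $1\le s\le t$ and $\gamma=\sqrt{s/t}$, the inequalities~\eqref{e-slow} and $\theta\le1/2$ give
\begin{equation}\label{e-gamma}
|w_l(t)-w_l(s)|\le1-\gamma,\qquad\varphi(s)\le\gamma\varphi(t),\qquad\psi(s)\le\gamma\psi(t).
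\end{equation}
In particular, $\varphi$ and $\psi$ increase strictly to infinity. Choose $t_*$ such that $\varphi(t_*)$ and $\psi(t_*)$ are at least $1/\eps$. In state $l$, we use the payments of~\eqref{e-extension} with $c=1$, with
\[
h_l\big(1/\varphi(t),1/\psi(t)\big)=w_l(t)\qquad(t\ge t_*),
\]
and with $h_l=2$ outside this curve.

Let $k\ge t_*$ and $x=kw(k)$. Then $F(x)=x$, $\min x=0$ and $\max x=k$. Hence
\[
G_l(x)-x_l=\inf_{(p,q)}\Big\{h_l(p,q)+\max\big(1-p\varphi(k),\ q\psi(k)-1\big)\Big\}.
\]
Outside the curve, the expression in braces is at least $1$, and so at least $w_l(k)$. At the point of the curve with parameter $t$, it equals
\begin{equation}\label{e-oncurve}
w_l(t)+\max\Big(1-\frac{\varphi(k)}{\varphi(t)},\ \frac{\psi(k)}{\psi(t)}-1\Big).
\end{equation}
Let $\gamma=\sqrt{\min(t/k,k/t)}$. If $t\ge k$, the first term of the maximum is at least $1-\gamma$, by~\eqref{e-gamma}. If $t\le k$, the second term is at least $1/\gamma-1\ge1-\gamma$. In both cases,~\eqref{e-oncurve} is at least $w_l(t)+1-\gamma\ge w_l(k)$. It equals $w_l(k)$ when $t=k$. Thus $G_l(x)-x_l=w_l(k)$, and~\eqref{e-target} is proved.

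By~\eqref{e-slow}, for $k\le t\le k+1$ we have
\[
\|w(t)-w(k)\|\le(1+1/k)^{\theta(k)}-1\le\theta(k)/k.
\]
So the sequence $w(k)$ has $C$ as its set of accumulation points. Moreover,~\eqref{e-target} gives $\|G(kw(k))-(k+1)w(k+1)\|\le2\theta(k)$ for large $k$. Since $G$ is nonexpansive,
\[
\|G^k(0)-kw(k)\|\le O(1)+2\sum_{m=1}^{k}\theta(m)=o(k).
\]
Therefore $\Lambda(G)=C$.

\eqref{ls-set}$\Rightarrow$\eqref{ls-compact}: We modify the preceding game in the states of the third kind. Instead of a pair $(p,q)$, player \MIN\ now picks a triple $(p,q,h)$ in the closure $Z_l$ of
\[
\big\{\big(1/\varphi(t),1/\psi(t),w_l(t)\big):t\ge t_*\big\},
\]
and $h$ replaces $h_l(p,q)$ in the payment. The action spaces are compact and the data are continuous. The set $Z_l$ contains a point with $p=q=0$, so the recession function is still $F$. Taking a closure does not change the infimum of~\eqref{e-oncurve}, so~\eqref{e-target} still holds.
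\end{proof}

Combining Theorems~\ref{th-existence} and~\ref{th-limitsets} with Remark~\ref{rk-bounded}, we get a form of the existence criterion in which only bounded payments appear.

\begin{corollary}\label{cor-games}
For $F=T(0,P)$ and $0<\eps\le1$, the following are equivalent:
\begin{enumerate}
\item every game with bounded payments and recession function $F$ has a mean payoff vector;
\item the game $\Gamma(r,P^\eps)$ has a mean payoff vector for every bounded payment $r$;
\item $F$ has finitely many fixed points with minimum $0$ and maximum $1$;
\item $\lim_kF^k(\unit_J)=\lim_kF^k(\unit_{S\setminus I})$ for every disjoint pair $(I,J)$.\qed
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec-examples}

\subsection{Bounded payments}

\begin{example}
Let $F(x)=Px$, where $P$ is a stochastic matrix. The dimension of $\Fix F$ is the number of final classes of $P$. Ergodicity requires one final class, whereas the conditions of Corollary~\ref{cor-games} hold exactly when there are at most two.

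If $P$ is the identity and $n\ge3$, then $(\{1\},\{n\})$ is a disjoint pair. For every nonempty compact connected set $K\subset[0,1]^{n-2}$, the set $\{0\}\times K\times\{1\}$ is therefore the limit set of a perfect-information game with compact action spaces and continuous data. For $n=3$, this does not conflict with the theorem of Rosenberg and Sorin~\cite{RS01} on absorbing games, in which the players move simultaneously.
\end{example}

\begin{example}
Section~7 of~\cite{AGH15} studies a game with four states which is not ergodic. The fixed points of its recession function are shown there to be the vectors with $x_1=x_2\le x_4$ and $x_3=(x_1+x_4)/2$. Thus $\Sigma$ is reduced to the point $(0,0,1/2,1)$. Every game with bounded payments and the same recession function has a mean payoff vector, whatever its action spaces.
\end{example}

\begin{example}\label{ex-support}
For $0<p,q<1$, let
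\[
F(x)=\big(x_1,\ \med\big((1-p)x_1+px_3,\ x_2,\ (1-q)x_1+qx_3\big),\ x_3\big).
\]
In state $2$, player \MIN\ discards one of three moves, and player \MAX\ picks one of the other two. The support of the transition probability does not depend on $p$ and $q$. A vector is fixed if and only if $x_2$ lies between the two averages. So the conditions of Corollary~\ref{cor-games} hold if and only if $p=q$.
\end{example}

\subsection{Unbounded payments}

\begin{example}
Let $f(s)=\operatorname{sign}(s)\log(1+|s|)$, and let
\[
T(x)=\big(x_1,\ x_2+f\big(\tfrac12(x_1+x_3)-x_2\big),\ x_3\big).
\]
The recession function is the identity. However, $T(x)-x$ stays bounded if and only if $x_1+x_3-2x_2$ does, so $\W(T)$ is the plane $\eta_1+\eta_3=2\eta_2$. By Theorem~\ref{th-existence}, every bounded perturbation of $T$ has a mean payoff vector. This shows that $\W(T)$ cannot be replaced by $\Fix\hat T$ in Theorems~\ref{th-realizable} and~\ref{th-existence}.
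\end{example}

\begin{example}\label{ex-accumulation}
Let $f:\R\to\R$ be nondecreasing and $1$-Lipschitz, and suppose that $f(t)/t$ has no limit as $t\to+\infty$. Let
\[
T(x)=\big(x_1,\ x_1+f(x_3-x_1),\ x_3\big).
\]
If $\theta$ is an accumulation point of $f(t)/t$ at $+\infty$, then $\eta=(0,\theta,1)$ is harmonic. If $\eta\in\Lambda(g+T)$, then $g_1=0$ and $g_3=1$, and the second entry of $(g+T)^k(0)$ is $g_2+f(k-1)$. So $\eta$ is not the mean payoff vector of any $g+T$. Accumulation points therefore cannot be replaced by limits in Theorem~\ref{th-realizable}.
\end{example}

\section{Summary and discussion}

The next statement gathers Theorems~\ref{th-realizable}, \ref{th-existence} and~\ref{th-limitsets} and Propositions~\ref{prop-cover} and~\ref{prop-rate}. Its first case is the known ergodic case of Theorem~\ref{th-known}.

\begin{theorem}[Mean payoffs of zero-sum games]\label{th-summary}
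Let $T$ be a Shapley operator on $\R^n$, and let $G$ range over the Shapley operators at bounded distance from $T$. Then
\[
\W(T)=\bigcup_{g\in\R^n}\Lambda(g+T)=\bigcup_G\Lambda(G).
\]
Moreover, exactly one of the following cases occurs.
\begin{enumerate}
\item The set $\Sigma(T)$ is empty. There is no disjoint pair. Every $G$ has a constant mean payoff vector, and $G^k(0)-k\chi(G)$ is bounded.
\item The set $\Sigma(T)$ is finite and nonempty. Disjoint pairs exist, and each $\Sigma_{IJ}$ is a single point. Every $G$ has a mean payoff vector, but the convergence can be arbitrarily slow. The range of $g\mapsto\chi(g+T)$ is $\W(T)$.
\item The set $\Sigma(T)$ is infinite. Some $\Sigma_{IJ}$ has more than one point, and some $G$ has no mean payoff vector.
\end{enumerate}
If $T=T(r,P)$ with $r$ bounded, then $\W(T)=\Fix\hat T$, and every limit set $\Lambda(G)$ is the limit set of a game $\Gamma(r',P^\eps)$ with $r'$ bounded.
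\end{theorem}

Two features of the ergodic case do not persist. First, although state-dependent perturbations reach every harmonic vector, the convergence of their normalized values does not separate the last two cases. A game with finite action spaces has a mean payoff vector for all payments~\cite{Koh80}, even when $\Sigma(T)$ is infinite. Some enlargement of the game, such as $P^\eps$, is thus unavoidable in Corollary~\ref{cor-games}. Second, for compact action spaces and continuous transitions, ergodicity is determined by the support of the transition probability~\cite{AGH15}. By Example~\ref{ex-support}, the distinction between the last two cases is not.

Finally, the proof of Theorem~\ref{th-realizable} relies on Brouwer's theorem and on compactness. It gives no procedure for computing a perturbation $g$ that realizes a given harmonic vector, and it does not cover infinite state spaces.

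\begin{thebibliography}{99}

\bibitem{AGH15} M.~Akian, S.~Gaubert and A.~Hochart, \emph{Ergodicity conditions for zero-sum games}, Discrete Contin. Dyn. Syst. \textbf{35} (2015), 3901--3931. arXiv:1405.4658.

\bibitem{AGH20} M.~Akian, S.~Gaubert and A.~Hochart, \emph{A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors}, Discrete Contin. Dyn. Syst. \textbf{40} (2020), 207--231. Numbering as in arXiv:1812.09871.

\bibitem{BK76} T.~Bewley and E.~Kohlberg, \emph{The asymptotic theory of stochastic games}, Math. Oper. Res. \textbf{1} (1976), 197--208.

\bibitem{BGV15} J.~Bolte, S.~Gaubert and G.~Vigeral, \emph{Definable zero-sum stochastic games}, Math. Oper. Res. \textbf{40} (2015), 171--191.

\bibitem{GG04} S.~Gaubert and J.~Gunawardena, \emph{The Perron--Frobenius theorem for homogeneous, monotone functions}, Trans. Amer. Math. Soc. \textbf{356} (2004), 4931--4950.

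\bibitem{GK95} J.~Gunawardena and M.~Keane, \emph{On the existence of cycle times for some nonexpansive maps}, Technical Report HPL-BRIMS-95-003, Hewlett-Packard Laboratories, 1995.

\bibitem{Hoc19} A.~Hochart, \emph{An accretive operator approach to ergodic zero-sum stochastic games}, J. Dyn. Games \textbf{6} (2019), 27--51. arXiv:1708.05632.

\bibitem{KS76} J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov Chains}, Springer, 1976.

\bibitem{Koh80} E.~Kohlberg, \emph{Invariant half-lines of nonexpansive piecewise-linear transformations}, Math. Oper. Res. \textbf{5} (1980), 366--372.

\bibitem{LN12} B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{Lin21a} B.~Lins, \emph{Nonexpansive maps with surjective displacement}, arXiv:2108.03097, 2021.

\bibitem{Lin21b} B.~Lins, \emph{A unified approach to nonlinear Perron--Frobenius theory}, arXiv:2111.01219, 2021.

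\bibitem{McS34} E.~J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

\bibitem{RS01} D.~Rosenberg and S.~Sorin, \emph{An operator approach to zero-sum repeated games}, Israel J. Math. \textbf{121} (2001), 221--246.

\bibitem{Vig13} G.~Vigeral, \emph{A zero-sum stochastic game with compact action sets and no asymptotic value}, Dyn. Games Appl. \textbf{3} (2013), 172--186.

\bibitem{WA26} Y.~Wang and G.~Atia, \emph{Vector Bellman theory for multichain robust average-reward Markov decision processes}, arXiv:2609.28792, 2026.

\end{thebibliography}

\end{document}
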